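# A Necessary and Sufficient Condition for Convergence of a Projection Method for Systems of Variational Inequalities without a Common Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Cho and Kang studied a projection method for a system of relaxed cocoercive variational inequalities in a Hilbert space, in which every step is followed by a power of an asymptotically nonexpansive mapping $S$. Their theorem assumes that the solution of the system consists of fixed points of $S$. We determine exactly when this assumption can be dropped. Suppose that $S$ has a fixed point, that there are at least two inequalities, and that the relaxation parameters have a divergent sum. We prove that the main sequence converges strongly for all Lipschitz relaxed cocoercive operators and all convergent step sizes with limiting contraction factor below one if and only if every orbit of $S$ has a limit distribution under the weights generated by the relaxation parameters. The limit then solves an averaged fixed point equation. For relaxation parameters decreasing to zero, the condition means that all orbits are relatively compact, so it always holds in finite dimensions.

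**AMS (MOS) Subject Classification Codes:** 47H09, 47H25, 47J25

**Key Words:** System of variational inequalities; Projection method; Asymptotically nonexpansive mapping; Limit distribution; Nonlinear ergodic theorem.

## 1. Introduction and Preliminaries

A variational inequality can be written as a fixed point equation for a projected step, and the same is true of a system of such inequalities. Verma [13] used this to solve systems with relaxed cocoercive operators. Chang, Lee and Chan [5], Shang, Su and Qin [11] and Zhang [16] treated more general systems. When a fixed point problem is attached to the system, as in [4], the usual aim is a common solution, and one is assumed to exist. Qin, Cho and Kang [10] inserted the power $S^n$ of an asymptotically nonexpansive mapping after each of three projection steps. Their main result, [10, Theorem 4], assumes that all three components of the solution are fixed by $S$. When the projection steps compose to a contraction, the system has only one solution, so this is a severe restriction.

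In this paper we study the same method without that assumption, for convergent step sizes whose limiting contraction factor is below one. We find the exact condition on $S$ and on the relaxation parameters under which its main sequence converges strongly for every choice of the operators. In general the limit is neither a solution of the original system nor a fixed point of $S$. It solves an averaged equation, and we bound its distance from the solution of the system. The bound vanishes in the situation of [10].

The closest earlier results that we know belong to ergodic theory. Baillon [2] proved weak convergence of the Cesàro means of a bounded nonexpansive orbit. Dafermos and Slemrod [6] showed that nonlinear contraction semigroups act isometrically on their limit sets. Averages of linear products such as $U^jAU^jBU^j$, called entangled averages, were introduced by Accardi, Hashimoto and Obata [1]. Their convergence under compactness assumptions was proved by Liebscher [9] and by Eisner and Kunszenti-Kovács [7]. Our theorem concerns nonlinear products of this kind. It allows arbitrary relaxation parameters with divergent sum, and its condition is necessary as well as sufficient for each individual $S$.

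Let $H$ be a real Hilbert space, $C\subset H$ a closed convex set with more than one point, and $P_C$ the projection onto $C$. We use the following notions.

(1) $T:C\to H$ is *relaxed $(\gamma,\delta)$-cocoercive*, where $\gamma,\delta>0$, if
$$\langle Tx-Ty,x-y\rangle\ge-\gamma\|Tx-Ty\|^2+\delta\|x-y\|^2,\quad \forall x,y\in C.$$

(2) $S:C\to C$ is *asymptotically nonexpansive* [8] if $S^n$ is $k_n$-Lipschitz, where $1\le k_n\to1$. We put $\kappa=\sup_nk_n$ and write $F(S)$ for the fixed point set. The norm closure of the orbit $\{S^jv:j\ge0\}$ is denoted by $O(v)$.

For $i=1,\dots,N$, let $T_i:C\to H$ be $\mu_i$-Lipschitz and relaxed $(\gamma_i,\delta_i)$-cocoercive. The operators of [10] have three arguments, but taking $x=x'$ in [10, Definition 3] shows that they depend only on the first. So nothing is lost by using one argument. Expanding the square, as in [10], shows that $P_C(I-\lambda T_i)$ is Lipschitz with constant
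$$\theta_i(\lambda)=\sqrt{1-2\lambda\delta_i+2\lambda\gamma_i\mu_i^2+\lambda^2\mu_i^2},\qquad\lambda>0.$$

Given $\lambda_1,\dots,\lambda_N>0$, consider the problem of finding $p_0,\dots,p_N\in C$ with $p_N=p_0$ and
$$\langle\lambda_iT_ip_{i-1}+p_i-p_{i-1},\,x-p_i\rangle\ge0,\quad\forall x\in C,\ i=1,\dots,N.\tag{1.1}$$
With $G_i=P_C(I-\lambda_iT_i)$, this says that $p_i=G_ip_{i-1}$ for all $i$.

**Algorithm 1.** Given $x_0\in C$, steps $\lambda_{n,i}>0$ and parameters $\alpha_n\in[0,1]$, compute
$$\begin{cases}u_{n,0}=x_n,\\ u_{n,i}=S^nP_C[u_{n,i-1}-\lambda_{n,i}T_iu_{n,i-1}],\quad i=1,\dots,N,\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_nu_{n,N},\quad n\ge0.\end{cases}$$

For $N=3$ this is [10, Algorithm 1], with the operators numbered in the order of their use and with $u_{n,1}=z_n$, $u_{n,2}=y_n$. As in [10], we always assume that $\sum_n\alpha_n=\infty$ and $F(S)\neq\emptyset$. In the proofs we translate $C$ so that $0\in F(S)$.

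**Definition 1.** The data $(T_i,\lambda_{n,i})$ are *admissible* if $\lambda_{n,i}\to\lambda_i>0$ for each $i$ and
$$\theta:=\theta_1\cdots\theta_N<1,\qquad\text{where }\theta_i=\theta_i(\lambda_i).$$

For admissible data, (1.1) has exactly one solution, by the contraction principle. We write
$$\Phi_{n,i}=S^nG_i\cdots S^nG_2S^nG_1,\qquad\Phi_n=\Phi_{n,N}.$$

The relaxation parameters define a summation method. For a sequence $(a_j)_{j\ge0}$, put
$$M_1(a_j)=a_0,\qquad M_{n+1}(a_j)=(1-\alpha_n)M_n(a_j)+\alpha_na_n .$$
Then $M_n(a_j)=\sum_{j<n}\omega_{nj}a_j$ is a convex combination, and $\omega_{nj}\to0$ as $n\to\infty$ for each fixed $j$. We write $\alpha\text{-}\lim a_j$ for the norm limit of $M_n(a_j)$, when it exists. The choice $\alpha_n=1/(n+1)$ gives the Cesàro means.

**Definition 2.** Let $\pi_n^v$ be the probability measure on $O(v)$ that places mass $\omega_{nj}$ at $S^jv$ for each $j<n$. The orbit of $v$ is *$\alpha$-distributed* if there is a Borel probability measure $\pi^v$ on $O(v)$ such that
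$$\int f\,d\pi_n^v\to\int f\,d\pi^v$$
for every bounded norm-continuous $f:O(v)\to\mathbb R$.

We use the following facts about probability measures on a complete separable metric space [3]. A sequence is relatively compact for weak convergence if and only if it is tight (Prokhorov's theorem). It is tight if and only if, for each $\eta>0$, the closed $2\eta$-neighbourhood of some finite set has mass at least $1-\eta$ for every term of the sequence. Bounded Lipschitz functions suffice to test weak convergence.

We also use the Kirszbraun–Valentine theorem [12]: a Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same constant.

Finally, for $z=(1-t)x+ty$ with $x,y\in C$ and $t\in[0,1]$, we have an inequality of Zarantonello's type [15]:
$$\|S^jz-(1-t)S^jx-tS^jy\|^2\le t(1-t)\big(k_j^2\|x-y\|^2-\|S^jx-S^jy\|^2\big).\tag{1.2}$$
Indeed, the left side equals $(1-t)\|S^jz-S^jx\|^2+t\|S^jz-S^jy\|^2-t(1-t)\|S^jx-S^jy\|^2$.

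The first of our three lemmas is standard; see [14].

**Lemma 3.** *Let $b_n,c_n,d_n\ge0$ and $t_n\in[0,1]$, with $\sum t_n=\infty$ and $\sum d_n<\infty$. If $b_{n+1}\le(1-t_n)b_n+t_nc_n+d_n$ for all large $n$, then $\limsup b_n\le\limsup c_n$.*

**Lemma 4.** *Let $\Psi_n:C\to C$ be $q_n$-Lipschitz, with $\limsup q_n\le\theta<1$, and let $x_{n+1}=(1-\alpha_n)x_n+\alpha_n\Psi_nx_n$. Then, for every $x\in C$,*
$$\limsup_n\|x_n-x\|\le\frac1{1-\theta}\limsup_n\|M_n(\Psi_jx)-x\|.$$
*Moreover, $x_n\to x$ if and only if $\alpha\text{-}\lim\Psi_jx=x$.*

*Proof.* Fix $q\in(\theta,1)$. Put $b_n=\|x_n-M_n(\Psi_jx)\|$ and $e_n=\|M_n(\Psi_jx)-x\|$. For large $n$,
$$b_{n+1}\le(1-\alpha_n)b_n+q\alpha_n\|x_n-x\|\le\big(1-(1-q)\alpha_n\big)b_n+q\alpha_ne_n.$$
Lemma 3 gives $\limsup b_n\le\frac q{1-q}\limsup e_n$. Since $\|x_n-x\|\le b_n+e_n$, the estimate follows on letting $q\downarrow\theta$. Conversely, if $x_n\to x$, the first inequality and Lemma 3 give $b_n\to0$, and hence $e_n\to0$. □

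Part (i) of the next lemma adapts the limit set argument of [6]. Part (ii) lets a single orbit control finitely many others. No compactness of the orbits is assumed.

**Lemma 5.** *Let $0\in F(S)$ and $v_1,\dots,v_s\in C$. Suppose that $S^{j_l}v_i\to y_i$ for every $i$, along one sequence $j_l\to\infty$.*

(i) *There is a closed convex set $D$ with $0\in D\subset C$ and $S(D)=D$, on which $S$ agrees with an orthogonal operator $U$ of the closed span of $D$. There are $w_i\in D$ with $S^jv_i-U^jw_i\to0$.*

(ii) *There are $w\in D$ and continuous mappings $F_i:O(w)\to C$ such that $S^jv_i-F_i(S^jw)\to0$ for every $i$.*

*Proof.* (i) Passing to a subsequence, assume that $m_l=j_{l+1}-j_l\to\infty$. Put
$$D=\{y\in C:S^{m_l}y\to y\}.$$
This set is closed, contains $0$ and is mapped into itself by $S$. It is convex by (1.2). It contains each $y_i$, because
$$\|S^{m_l}y_i-y_i\|\le\kappa\|y_i-S^{j_l}v_i\|+\|S^{j_{l+1}}v_i-y_i\|\to0.$$
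For $y,y'\in D$ we have
$$\|Sy-Sy'\|=\lim_l\|S^{m_l+1}y-S^{m_l+1}y'\|\le\|y-y'\|,$$
$$\|y-y'\|=\lim_l\|S^{m_l-1}Sy-S^{m_l-1}Sy'\|\le\|Sy-Sy'\|.$$
So $S$ is an isometry on $D$. For $y\in D$, the sequence $S^{m_l-1}y$ is therefore Cauchy, and $S$ maps its limit to $y$. Thus $S(D)=D$. Since $S0=0$, the restriction of $S$ to $D$ preserves inner products, and so it extends to the required operator $U$.

Put $w_{i,l}=U^{-j_l}y_i\in D$ and $\eta_l=\kappa\|S^{j_l}v_i-y_i\|$. For $j\ge j_l$,
$$\|S^jv_i-U^jw_{i,l}\|=\|S^{j-j_l}S^{j_l}v_i-S^{j-j_l}y_i\|\le\eta_l.$$
Hence $\|w_{i,l}-w_{i,l'}\|\le\eta_l+\eta_{l'}$, and $w_i=\lim_lw_{i,l}$ has the stated property.

(ii) Let $E$ be the spectral measure of the complexification of $U$, and put $\nu_y(Z)=\|E(Z)y\|^2$. Given $a,b\in D$, put $\nu=\nu_a+\nu_b$ and $c_t=(1-t)a+tb$ for $t\in[0,1]$. Then $\nu_{c_t}\ll\nu$. Let $Z_t$ be the zero set of the density of $\nu_{c_t}$ with respect to $\nu$.

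If $t\ne t'$, then $E(Z_t\cap Z_{t'})$ annihilates $c_t$ and $c_{t'}$, hence also $a$ and $b$. So $\nu(Z_t\cap Z_{t'})=0$. As $\nu$ is finite, $\nu(Z_t)=0$ for all but countably many $t$. For such $t$ we have $\nu_a,\nu_b\ll\nu_{c_t}$. Repeating this argument, we obtain $w\in D$ with $\nu_{w_i}\ll\nu_w$ for all $i$.

Now
$$\|U^jy-U^{j'}y\|^2=\int|z^j-z^{j'}|^2\,d\nu_y(z),$$
and the integrand is at most $4$. By absolute continuity, the assignment $U^jw\mapsto U^jw_i$ is well defined and uniformly continuous. Let $F_i$ be its continuous extension to $O(w)$. □

## 2. Main Results

**Theorem 6.** *Let $C$ be a closed convex subset of a real Hilbert space, and let $S:C\to C$ be asymptotically nonexpansive with $F(S)\ne\emptyset$. Let $\alpha_n\in[0,1]$ satisfy $\sum\alpha_n=\infty$, and let $N\ge2$.*

(I) *For all admissible data, Algorithm 1 and the solution $(p_0,\dots,p_N)$ of (1.1) satisfy*
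$$\limsup_n\|x_n-p_0\|\le\frac2{1-\theta}\sum_{i=1}^N\theta_{i+1}\cdots\theta_N\operatorname{dist}(p_i,F(S)).\tag{2.1}$$
*If all the $p_i$ belong to $F(S)$, then $x_n\to p_0$ and $u_{n,i}\to p_i$.*

(II) *The following conditions are equivalent.*

(a) *For all admissible data and every $x_0\in C$, the sequence $\{x_n\}$ converges strongly.*

(b) *For every $v\in C$ and every contraction $G:C\to C$, the limit $\alpha\text{-}\lim S^jG(S^jv)$ exists.*

(c) *Every orbit of $S$ is $\alpha$-distributed.*

*When they hold, $\overline\Phi x=\alpha\text{-}\lim\Phi_jx$ exists for all admissible data and every $x\in C$. The limit of $\{x_n\}$ is the unique solution $\bar x\in C$ of*
$$\bar x=\overline\Phi\bar x=\alpha\text{-}\lim_j\,S^jG_N\cdots S^jG_1\bar x,\tag{2.2}$$
*and $u_{n,i}-\Phi_{n,i}\bar x\to0$ for every $i$.*

*Proof.* Let $\Psi_{n,i}$ be defined like $\Phi_{n,i}$, with $\lambda_{n,1},\dots,\lambda_{n,i}$ in place of their limits. Thus $u_{n,i}=\Psi_{n,i}x_n$. The mappings $\Psi_{n,i}$ are uniformly Lipschitz, and $\Psi_{n,N}$ has Lipschitz constant at most $k_n^N\prod_i\theta_i(\lambda_{n,i})$, which tends to $\theta$. For fixed $x$ the points $\Phi_{n,i}x$ are bounded, and
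$$\|P_C(y-\lambda_{n,i}T_iy)-G_iy\|\le|\lambda_{n,i}-\lambda_i|\,\|T_iy\|.$$
Induction on $i$ gives $\Psi_{n,i}x-\Phi_{n,i}x\to0$. Lemma 4 therefore yields
$$\limsup_n\|x_n-x\|\le\frac1{1-\theta}\limsup_n\|M_n(\Phi_jx)-x\|,\quad\forall x\in C.\tag{2.3}$$
Also, $x_n\to x$ implies $u_{n,i}-\Phi_{n,i}x\to0$.

*Proof of* (I). Comparison with a fixed point of $S$ gives
$$\limsup_n\|S^np_i-p_i\|\le2\operatorname{dist}(p_i,F(S)).$$
So the numbers $e_i=\limsup_n\|\Phi_{n,i}p_0-p_i\|$, with $e_0=0$, satisfy
$$e_i\le\theta_ie_{i-1}+2\operatorname{dist}(p_i,F(S)).$$
Now (2.3) with $x=p_0$ proves (2.1). If all the $p_i$ are fixed by $S$, then $\Phi_{n,i}p_0=p_i$, which gives the last assertion of (I).

*Proof of* (a) ⇒ (b). Take all steps equal to $1$. Let $T_ix=x-v$ for $i<N$, and let $T_N=I-G$. For $i<N$, the mapping $T_i$ is $1$-Lipschitz and relaxed $(1,2)$-cocoercive, so $\theta_i=0$. The mapping $T_N$ is Lipschitz and strongly monotone, hence relaxed cocoercive. Thus the data are admissible, and $u_{n,N}=S^nG(S^nv)$.

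The difference $x_n-M_n(S^jG(S^jv))$ is multiplied by $1-\alpha_n$ at each step, so it tends to zero. Hence (a) implies (b).

*Proof of* (b) ⇒ (c). Fix $v\in C$. Put $a_j=S^jv$ and $\rho=\kappa\|v\|$, so that $\|a_j\|\le\rho$. Since $\limsup_m\|a_m\|\le\|a_j\|$ for every $j$, the sequence $\|a_m\|$ converges.

*Step 1: the sequence $\{\pi_n^v\}$ is tight.* Suppose that it is not. Then $\{a_m\}$ is not Cauchy, so there is $\zeta>0$ such that
$$\limsup_m\|a_m-y\|>\zeta,\quad\forall y\in H.\tag{2.4}$$
By the tightness criterion, there are $\eta>0$ and integers $1=n_0<n_1<\cdots$ such that the finite sets
$$A_l=\{a_j:j<n_l\},\qquad B_l=\{a\in A_l:\operatorname{dist}(a,A_{l-1})>2\eta\}$$
satisfy $\pi^v_{n_l}(B_l)>\eta$ for $l\ge1$. Put
$$\psi_l(y)=\max\{0,\,1-\operatorname{dist}(y,B_l)/\eta\}.$$
The sets $\{\psi_l>0\}$ are pairwise disjoint, and $\psi_l$ vanishes on $A_{l-1}$.

For an integer $m_l\ge2n_l$, to be chosen below, define $h_l$ on $A_l$ by
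$$h_l(a_j)=a_{m_l-j},\qquad j<n_l.$$
For $j,j'<n_l$ we have
$$\|a_{m_l-j}-a_{m_l-j'}\|=\|S^{m_l-j-j'}a_{j'}-S^{m_l-j-j'}a_j\|\le\kappa\|a_j-a_{j'}\|.$$
So $h_l$ is well defined and $\kappa$-Lipschitz. Extend it by the Kirszbraun–Valentine theorem, and compose with the projection onto $\{y\in C:\|y\|\le\rho\}$. This gives a $\kappa$-Lipschitz mapping $h_l:C\to C$, bounded by $\rho$, with the same values on $A_l$.

Fix $\varepsilon\in(0,1)$ with $2\varepsilon(\kappa+\rho/\eta)<1$, and put
$$G(y)=\varepsilon\sum_{l\ge1}\psi_l(y)h_l(y).$$
At each point at most one term is nonzero. Since $0\in C$, the mapping $G$ takes $C$ into $C$. Each product $\psi_lh_l$ is $(\kappa+\rho/\eta)$-Lipschitz, and at most two terms enter a difference $G(y)-G(y')$. Thus $G$ is a contraction, however the $m_l$ are chosen.

Put $X_l=M_{n_l}(S^jG(a_j))$. Since $\psi_{l'}$ vanishes on $A_l$ for $l'>l$, the vector $X_l$ depends only on $h_1,\dots,h_l$. We choose these mappings in turn. Suppose that $h_1,\dots,h_{l-1}$ are fixed, and let
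$$J=\{j<n_l:\psi_l(a_j)>0\},\qquad t_j=\varepsilon\psi_l(a_j),\qquad c=\sum_{j\in J}\omega_{n_lj}t_j.$$
Then $c\ge\varepsilon\eta$, and every $j\in J$ is at least $n_{l-1}$. The terms of $X_l$ with $j\notin J$ have a sum $Y$ that does not depend on $m_l$.

For $j\in J$ we have $G(a_j)=t_ja_{m_l-j}$. Applying (1.2) to the points $0$ and $a_{m_l-j}$ gives
$$\|S^jG(a_j)-t_ja_{m_l}\|^2\le k_j^2\|a_{m_l-j}\|^2-\|a_{m_l}\|^2.$$
As $m_l\to\infty$, the right side tends to a number not exceeding $(k_j^2-1)\rho^2$. Consequently, for all sufficiently large $m_l$,
$$\|X_l-Y-ca_{m_l}\|\le r_l:=\frac1l+\rho\sup_{j\ge n_{l-1}}\sqrt{k_j^2-1}.$$
By (2.4), we can choose such an $m_l$ with $\|Y+ca_{m_l}-X_{l-1}\|>c\zeta$. Then
$$\|X_l-X_{l-1}\|\ge\varepsilon\eta\zeta-r_l.$$
Since $r_l\to0$, the sequence $\{X_l\}$ diverges. This contradicts (b).

*Step 2: the sequence $\{\pi_n^v\}$ converges.* Since $\omega_{nj}\to0$ for each $j$, tightness implies that some compact set contains $a_j$ for infinitely many $j$. Lemma 5(i) gives $D$, $U$ and $w\in D$ with $a_j-U^jw\to0$. If $w=0$, then $a_j\to0$ and there is nothing more to prove.

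Let $w\ne0$. The assignment $h(U^jw)=U^{-j}w$, $j\ge0$, is well defined and isometric. As in Step 1, extend it to a bounded nonexpansive mapping $h:C\to C$. Let $f:C\to[0,1]$ be Lipschitz. For small $\varepsilon>0$, the mapping $G=\varepsilon fh$ is a contraction of $C$. Since $D$ is convex and contains $0$, we have $G(S^jw)\in D$. Hence
$$S^jG(S^jw)=U^j\big(\varepsilon f(U^jw)U^{-j}w\big)=\varepsilon f(U^jw)\,w.$$
By (b), $\alpha\text{-}\lim f(U^jw)$ exists, and so $\alpha\text{-}\lim f(a_j)$ exists. All weak limit points of the tight sequence $\{\pi_n^v\}$ therefore coincide. This proves (c).

*Proof of* (c) ⇒ (a). Fix admissible data and $x\in C$. Let $C_0$ be the smallest closed set that contains $0$ and $x$ and is invariant under $S,G_1,\dots,G_N$. It is separable; let $\{v_i\}$ be a dense sequence in it.

Let $\mathcal L$ be the set of $\kappa$-Lipschitz mappings $g:C_0\to C_0$ with $g0=0$, with the topology of pointwise convergence. The mapping $g\mapsto(gv_i)_i$ identifies $\mathcal L$ with a closed subset of $C_0^{\mathbb N}$. So $\mathcal L$ is separable and completely metrizable. The evaluation $(g,y)\mapsto gy$ is continuous.

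Let $\pi_n$ be the probability measure on $\mathcal L$ that places mass $\omega_{nj}$ at $S^j$. Its $i$th marginal is $\pi_n^{v_i}$, and these marginals form a tight sequence by (c). Choose compact sets $K_i$ that miss mass at most $2^{-i}\eta$ of every $\pi_n^{v_i}$. The compact set $\mathcal L\cap\prod_iK_i$ then misses mass at most $\eta$ of every $\pi_n$. Thus $\{\pi_n\}$ is tight. As in Step 2, some subsequence of $\{S^j\}$ converges in $\mathcal L$.

For each $s$, Lemma 5(ii) now provides $w\in C$ and continuous mappings $F_1,\dots,F_s$ with $S^jv_i-F_i(S^jw)\to0$. Hence the joint law of $(gv_1,\dots,gv_s)$ under $\pi_n$ converges to the image of $\pi^w$ under $(F_1,\dots,F_s)$. All limit points of $\{\pi_n\}$ thus have the same finite-dimensional marginals. It follows that $\pi_n$ converges weakly to a probability measure $\pi$.

The mapping $\varphi(g)=gG_N\cdots gG_1x$ is bounded and continuous from $\mathcal L$ into $H$. Given $\eta>0$, choose a compact set $K\subset\mathcal L$ of mass at least $1-\eta$ for $\pi$ and for all $\pi_n$. Choose a finite-rank orthogonal projection $P$ with $\|(I-P)\varphi\|\le\eta$ on $K$. The integrals of $P\varphi$ converge in norm, and those of $(I-P)\varphi$ have norm at most $\eta(1+\sup\|\varphi\|)$. Therefore
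$$M_n(\Phi_jx)=\int\varphi\,d\pi_n\longrightarrow\int\varphi\,d\pi$$
in norm.

So $\overline\Phi x$ exists for every $x\in C$, and it lies in $C$ because $C$ is closed and convex. Since $\Phi_j$ is $k_j^N\theta$-Lipschitz, $\overline\Phi$ is $\theta$-Lipschitz and has a unique fixed point $\bar x$. By (2.3), $x_n\to\bar x$, and hence $u_{n,i}-\Phi_{n,i}\bar x\to0$. This proves (a) and the remaining assertions. □

**Remark 7.** For $N=3$ and admissible data, part (I) contains [10, Theorem 4]. Part (II) says exactly when its fixed point hypothesis can be omitted for all operators. If the steps do not converge but $\limsup_n\prod_i\theta_i(\lambda_{n,i})<1$, Lemma 4 still recovers that theorem.

We do not treat contraction factors tending to one. In that case the inequality $k_n^3\prod_i\theta_i(\lambda_{n,i})<1$ of [10] is not sufficient by itself. For example, take $C=H$, $S=T_i=I$, $\alpha_n=1$ and summable steps in $(0,1)$. A nonzero starting point then leads to a nonzero limit, while the solution is $0$.

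We now make condition (c) explicit in three cases. The hypotheses of Theorem 6 remain in force.

**Corollary 8.** *Suppose that $\alpha\text{-}\lim z^j$ exists for every complex $z$ with $|z|=1$. If all orbits of $S$ are relatively compact, in particular if $\dim H<\infty$ or $C$ is compact, then Algorithm 1 satisfies condition (a). Conversely, if (a) holds for every rotation $S$ of the plane, then all these scalar limits exist.*

*Proof.* Let $v\in C$. Lemma 5(i) gives $w$ with $S^jv-S^jw\to0$ such that $S$ is an isometry of the compact set $O(w)$. For a bounded Lipschitz $f$, the sequence $f(S^jw)$ is therefore almost periodic. By Bohr's approximation theorem, it is a uniform limit of linear combinations of sequences $z^j$ with $|z|=1$. So $\alpha\text{-}\lim f(S^jv)$ exists. The measures $\pi_n^v$ live on a compact set, and (c) follows.

For the converse, apply (c) to the orbit of $1$ under multiplication by $z$ in $\mathbb C$. □

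**Corollary 9.** *Suppose that $\alpha_n\to0$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, as is the case when $\alpha_n$ decreases to zero. Then (a) holds if and only if all orbits of $S$ are relatively compact. In that case the limit $\bar x$ is the same for all such $\{\alpha_n\}$, and it is the unique solution of*
$$\bar x=\lim_{n\to\infty}\frac1n\sum_{j=0}^{n-1}S^jG_N\cdots S^jG_1\bar x.$$

*Proof.* For a bounded scalar sequence $\{b_j\}$, put $E_n=M_n(b_{j+1}-b_j)-\alpha_{n-1}b_n$. Then
$$E_{n+1}=(1-\alpha_n)E_n+(\alpha_{n-1}-\alpha_n-\alpha_n\alpha_{n-1})b_n.$$
Lemma 3 gives $E_n\to0$, so
$$\alpha\text{-}\lim(b_{j+1}-b_j)=0.\tag{2.5}$$

Taking $b_j=z^j$ shows that $\alpha\text{-}\lim z^j=0$ whenever $|z|=1$ and $z\neq1$. Thus relative compactness of the orbits implies (a), by Corollary 8. The proof of that corollary also shows that the measures $\pi^v$ are the same for all the sequences $\{\alpha_n\}$ considered here. These measures determine $\pi$ in the proof of Theorem 6, and hence they determine $\overline\Phi$. We may therefore compute $\overline\Phi$ with $\alpha_n=1/(n+1)$.

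Conversely, assume (a), and let $v\in C$. By (c) and Lemma 5(i), there is $w$ with $S^jv-S^jw\to0$ such that $S$ maps $O(w)$ isometrically into itself. By (2.5) with $b_j=f(S^jw)$, the measure $\pi^w$ is $S$-invariant.

Fix $\eta>0$, and let $V_j$ be the open ball in $O(w)$ with centre $S^jw$ and radius $\eta$. The preimage of $V_{j+1}$ in $O(w)$ is $V_j$, so all these balls have the same measure. They cover $O(w)$, so this measure is positive. Every $2\eta$-separated subset of the orbit of $w$ is therefore finite. Thus the orbit of $w$ is relatively compact, and so is the orbit of $v$. □

**Corollary 10.** *Suppose that $\liminf\alpha_n>0$. Then (a) holds if and only if $Rv=\lim_nS^nv$ exists in norm for every $v\in C$. In that case, for admissible data, $u_{n,i}\to\bar p_i\in F(S)$, where $(\bar p_0,\dots,\bar p_N)$ is the unique solution of*
$$\bar p_i=RP_C[\bar p_{i-1}-\lambda_iT_i\bar p_{i-1}],\quad i=1,\dots,N,\qquad\bar p_N=\bar p_0.$$

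*Proof.* Assume (a), and hence (c). For a bounded continuous $f$ on $O(v)$,
$$\alpha_n\Big(f(S^nv)-\int f\,d\pi_n^v\Big)=\int f\,d\pi_{n+1}^v-\int f\,d\pi_n^v\to0.$$
So $f(S^nv)\to\int f\,d\pi^v$. Applying this to $f$ and to $f^2$ shows that every such $f$ has variance zero under $\pi^v$. Hence $\pi^v$ is a point mass, and $S^nv$ converges to that point.

Conversely, convergent orbits satisfy (c). The mapping $R$ is then nonexpansive with range $F(S)$, and $\Phi_{n,i}x\to RG_i\cdots RG_1x$. Theorem 6 gives the assertion. □

**Remark 11.** The limit in (2.2) need not be $p_0$ or a fixed point of $S$. Let $C=H=\mathbb C$, $N=2$ and $\alpha_n=1/(n+1)$. Let $S$ be multiplication by $z\ne1$, where $|z|=1$. Take unit steps and $T_i=I-G_i$, with $G_1\equiv1$ and $G_2y=(\overline y+1)/10$. Then $\Phi_jx=(1+z^j)/10$, so $\bar x=1/10$. On the other hand, $p_0=1/5$ and $F(S)=\{0\}$.

The assumption $N\ge2$ is essential. For $N=1$, Lemma 4 and the choice of a constant $G_1$ show that (a) is equivalent to the existence of $\alpha\text{-}\lim S^jv$ for every $v$. This holds for the shift on $\ell^2$ with $\alpha_n=1/(n+1)$. But the orbit of a basis vector under the shift has no convergent subsequence, so it is not $\alpha$-distributed for any $\{\alpha_n\}$. Hence, for the shift and $N\ge2$, every relaxation sequence with divergent sum fails for some admissible data.
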